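# Finite Termination of a Restarted Switch Point Algorithm for Unsaturated Analytic Single-Input Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Switch Point Algorithm of Aghaee and Hager minimizes the objective of a bang-singular control problem over the switch points and an initial costate. It needs the order of the arcs in advance, and it does not impose the minimum principle. We analyze its minimizers for real analytic problems with one bounded, linearly entering control and a free terminal state. An example shows that a local minimizer can violate the minimum principle on a singular arc, and we trace the failure to a conjugate point. We then restart the costate on a fixed mesh, safeguard the singular feedback, and allow singular arcs to open between bang arcs. Call a control unsaturated if, at each double zero of its switching function, the second derivative is nonzero for both bang values. Suppose that the optimal controls are unsaturated and that the safeguard parameter and mesh width are small enough. Then there is an $\varepsilon>0$, independent of the number of switch points, such that every local minimizer with cost within $\varepsilon$ of the optimal value generates an exactly optimal control. If all extremals up to the starting cost are unsaturated, then alternating switch point insertion with exact local minimization reaches a Pontryagin extremal after finitely many minimizations. No guess for the arc structure, uniqueness assumption, or second-order sufficient condition is needed.

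## 1. Introduction

We study the control problem

$$
\min\ J(u):=C(x(T))\quad\text{subject to}\quad \dot x=f_0(x)+uf_1(x),\quad x(0)=x_0,\quad |u(t)|\le 1, \tag{1.1}
$$

where $u$ is scalar and $f_0$, $f_1$, and $C$ are real analytic on $\mathbb R^n$. All admissible trajectories are assumed to exist on $[0,T]$ and to lie in one compact set. An optimal control then exists, and its cost is denoted $J^*$. Analytic time dependence and running costs affine in $u$ can be absorbed into the state.

The costate of a control $u$ is the row vector $\lambda$ defined by

$$
\dot\lambda=-\lambda(\nabla f_0+u\nabla f_1),\qquad \lambda(T)=\nabla C(x(T)), \tag{1.2}
$$

and its switching function is $\mathcal S=\lambda f_1(x)$. The minimum principle holds exactly when the *gap*

$$
\Gamma(u)=\int_0^T\big(\mathcal S(t)u(t)+|\mathcal S(t)|\big)\,dt
$$

is zero, in which case $u$ is an *extremal*. Put $f_{01}=[f_0,f_1]$, $f_{001}=[f_0,f_{01}]$, $f_{101}=[f_1,f_{01}]$, and

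$$
a(x,p)=pf_{001}(x),\qquad m(x,p)=-pf_{101}(x).
$$

Then $\dot{\mathcal S}=\lambda f_{01}$ and $\ddot{\mathcal S}=a(x,\lambda)-m(x,\lambda)u$. On a singular arc of order one, $u=a/m$. Define the *margin* of a control by

$$
\Delta(u)=\min_{0\le t\le T}\ \max\Big\{|\mathcal S|,\ |\dot{\mathcal S}|,\ \big|\,|a(x,\lambda)|-|m(x,\lambda)|\,\big|\Big\}.
$$

We call $u$ *unsaturated* if $\Delta(u)>0$. For an extremal, this requires the singular arcs to have order one and the singular control to stay strictly between the bounds, including at the ends of each arc.

In the Switch Point Algorithm of Aghaee and Hager [1], one prescribes a sequence of bang and singular arcs. In their Case 2, the state and an auxiliary costate $p$ are integrated forward, with $u=a(x,p)/m(x,p)$ on the singular arcs. The objective is then minimized over the switch points and $p(0)$. The authors expect the necessary optimality conditions to hold at a minimizer, but they do not prove it. They obtain the arc sequence from a regularized discretization, and they suggest testing afterward for missed switches. This leaves two questions. When does the finite dimensional minimization solve (1.1)? Can it discover the arc sequence by itself?

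We prove the following results.

1. For the original algorithm, assume that the first and last arcs are bang, the control jumps at every switch point, and $m\ne0$ on the singular arcs. At a stationary point, $\mathcal S$ vanishes on the singular arcs and at the switch points unless there is a conjugate point (Theorem 2.1). At a conjugate point, the conclusion can fail even for a local minimizer (Section 6.1).
2. Section 3 defines a restarted algorithm with a safeguard parameter $r$ and a mesh width $h$. If the optimal controls are unsaturated and $r$ and $h$ are small enough, then no local minimizer has its cost in an interval $(J^*,J^*+\varepsilon]$, however many switch points are used (Theorem 5.3).
3. If the extremals up to the starting cost are unsaturated and $r$ and $h$ are small enough, then the restarted algorithm with switch point insertion stops at an exact extremal after finitely many minimizations (Theorem 5.4). When $J$ is convex, this extremal is a global solution.

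The parameters $r$ and $h$ are not sent to zero. Each finite dimensional minimization is assumed to be exact, so the third result counts subproblems rather than arithmetic operations.

We now review earlier work. Optimization over switch points with a known arc sequence is developed by Maurer et al. [13] for bang-bang controls and by Vossen [17] for singular controls in state feedback form. Agrachev, Stefani, and Zezza [3] deduce strong optimality of a bang-bang extremal from a second-order test in the switch points. Hager [9] extends the derivative formulas of [1] to terminal constraints. Aronna, Bonnans, and Martinon [4] prove local quadratic convergence of a shooting method when the arc sequence is known and a second-order sufficient condition holds. These results take the structure as given.

Other methods change the structure during the computation. They include the mode insertion method of Axelsson et al. [5], the monotone structural evolution of Szymkat and Korytowski [10, 16], and the adaptive collocation method of Pager and Rao [14]. The idea of alternating insertion with finite dimensional optimization comes from [5, 16], and [10] advocates parameterizations that can reproduce singular arcs exactly. The convergence results that we know for such methods are asymptotic. Finite termination is known for the sliding Frank–Wolfe method of Denoyelle et al. [7], which treats a convex problem whose solution is a nondegenerate finite sum of point masses. We know of no corresponding theorem for nonlinear control problems with singular arcs.

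The obstacle is that a singular arc can be imitated by rapid switching, so insertion may produce ever better local minimizers with ever more arcs. We show that optimization over the costate rules this out. The proof uses Kupka's division of double zeros into parabolic, hyperbolic, and elliptic types [11], and a second variation of the kind used by Agrachev and Gamkrelidze [2]. An unsaturated *extremal* is known to have finitely many arcs; see Boarotto and Sigalotti [6, Section 3]. Here the bound is needed for critical points of the finite dimensional problems, which need not be extremals.

Section 2 treats the original algorithm, and Section 3 introduces the restarted version. Section 4 bounds the number of arcs at its critical points. Section 5 proves exactness and finite termination. Section 6 contains examples.

**Notation and Terminology.** Gradients and costates are row vectors. The bracket is $[f,g]=(\nabla g)f-(\nabla f)g$, and subscripts such as $01$ and $101$ denote iterated brackets as above. A vector field $X$ acts on a function $W$ by $XW=(\nabla W)X$. The notation $e^{tX}W$ means $W$ composed with the time $t$ flow of $X$. In Sections 3 and 4, constants in $\mathcal O(\cdot)$ may depend on the data and on $r$. They never depend on $h$, on the number of switch points, or on the point under consideration.

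## 2. Stationary Points in Case 2

Both versions of the algorithm integrate a generalized state $z$, whose first block is $x$, through an equation

$$
\dot z=X_0(z)+uX_1(z). \tag{2.1}
$$

The first block of $X_j$ is $f_j(x)$. Each interval between switch points carries one of the letters $+$, $-$, $\mathsf s$, which select $u=1$, $u=-1$, and $u=\phi(z)$ respectively. Let $E$ be the union of the intervals with letter $\mathsf s$, and let $\chi$ be its indicator function.

The generalized costate $y(t)$ is the gradient of the objective with respect to $z(t)$. By the formulas of [1, Sections 2 and 3],

$$
\dot y=-y(\nabla X_0+u\nabla X_1)-\chi\,\sigma\nabla\phi,\qquad \sigma:=yX_1,\qquad y(T)=(\nabla C(x(T)),0), \tag{2.2}
$$

and the derivative of the objective with respect to a switch point $s_j$ is

$$
\sigma(s_j)\,(u_j^--u_j^+). \tag{2.3}
$$

Here $u_j^-$ and $u_j^+$ are the values at $z(s_j)$ of the feedbacks before and after $s_j$. For any vector field $V$, (2.2) gives

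$$
\frac{d}{dt}(yV)=y[X_0,V]+u\,y[X_1,V]-\chi\,\sigma\,(\nabla\phi)V. \tag{2.4}
$$

The pair $(\lambda,0)$ solves (2.2) with the term containing $\chi$ deleted.

In Case 2 of [1], we have $z=(x,p)$, $X_j=(f_j,-p\nabla f_j)$, and $\phi=a/m$. The gradient of the objective with respect to $p(0)$ is the second block of $y(0)$. The field $X_j$ is the Hamiltonian field of $pf_j$, and $X_{01}$ is that of $S_1:=pf_{01}$. Moreover,

$$
\nabla S_1\,(X_0+uX_1)=a-mu. \tag{2.5}
$$

The following condition concerns the Jacobi equation in the variables of Goh [8].

**No Conjugate Point.** Let $\eta\in L^\infty(0,T)$ vanish outside $E$ and have mean zero on each singular arc. If some $\zeta=(\xi,\omega)$ satisfies

$$
\dot\zeta=(\nabla X_0+u\nabla X_1)\zeta+\eta X_{01},\qquad \xi(0)=\xi(T)=0,\qquad m\eta+\nabla S_1\zeta=0\ \text{ on }E, \tag{2.6}
$$

then $\eta=0$.

**Theorem 2.1.** *Consider a stationary point of the Case 2 objective with distinct switch points in $(0,T)$. Suppose that the first and last arcs are bang, that $u$ jumps at every switch point, and that $m(x,p)\neq0$ on the closure of $E$. If the No Conjugate Point property holds, then $\mathcal S$ vanishes on $E$ and at every switch point.*

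*Proof.* By (2.3), $\sigma$ vanishes at the switch points. Hence the function $g$ that equals $\sigma/m$ on $E$ and zero elsewhere is Lipschitz continuous. Its derivative $\eta$ has mean zero on each singular arc.

Differentiating (2.5) with respect to $z$ shows that, on $E$,

$$
\frac d{dt}\nabla S_1=m\nabla\phi-\nabla S_1(\nabla X_0+u\nabla X_1).
$$

Thus $\hat y=y+g\nabla S_1$ satisfies

$$
\dot{\hat y}=-\hat y(\nabla X_0+u\nabla X_1)+\eta\nabla S_1\quad\text{on }[0,T]. \tag{2.7}
$$

On $E$ we have $\hat yX_1=\sigma-gm=0$. Differentiating this identity gives $\hat yX_{01}-m\eta=0$ on $E$.

Write $\hat y=(\hat y_x,\hat y_p)$ and set $\zeta=(\hat y_p,-\hat y_x)$. Because the fields are Hamiltonian, (2.7) becomes the differential equation in (2.6), and $\hat yX_{01}=-\nabla S_1\zeta$. The block $\hat y_p$ vanishes at $T$ by (2.2), and at $0$ by stationarity. Therefore (2.6) holds and $\eta=0$.

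It follows that $\sigma=0$ on $E$. Then (2.2) gives $y=(\lambda,0)$, so $\mathcal S=\sigma$. ∎

**Corollary 2.2.** *Suppose that the dynamics are $\dot x=Fx+bu$ and the objective is $C(x(T))+\int_0^TL(x)\,dt$, where $L$ is convex and $b^{\sf T}\nabla^2L\,b>0$. Then the No Conjugate Point property holds automatically.*

*Proof.* Normalize the costate component of the running cost to one, and let $c$ be the corresponding constant component of $\omega$. Let $\xi$, $p$, and $\omega$ now denote the remaining components. Set $Q=\nabla^2L$ and $\tilde\omega=\omega-cp$. Then (2.6) reads

$$
\dot\xi=F(\xi-\eta b),\qquad \dot{\tilde\omega}=-\tilde\omega F-(\xi-\eta b)^{\sf T}Q,\qquad \tilde\omega Fb=cS_1-b^{\sf T}Q(\xi-\eta b)\ \text{ on }E.
$$

Consequently,

$$
\frac d{dt}(\tilde\omega\xi)=-(\xi-\eta b)^{\sf T}Q(\xi-\eta b)-cS_1\eta .
$$

The function $S_1$ is constant on each singular arc, so the last term has integral zero. Integration yields $Q(\xi-\eta b)=0$, and hence $\eta=b^{\sf T}Q\xi/b^{\sf T}Qb$. Thus $\xi$ solves a homogeneous linear equation with $\xi(0)=0$. It follows that $\xi=0$ and $\eta=0$. ∎

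These results do not give the sign of $\mathcal S$ on the bang arcs. For that, the arc sequence must be allowed to change.

## 3. The Restarted Algorithm

Fix $r\in(0,1)$ and a uniform mesh $t_i=ih$ of $[0,T]$. The intervals $[t_i,t_{i+1}]$ are called *cells*. On each cell, the generalized state is $z=(x,w)$, where $w=(p,A,M)\in\mathbb R^{n+2}$. It obeys (2.1) with

$$
X_j=\big(f_j,\ -p\nabla f_j,\ p[f_j,f_{001}],\ -p[f_j,f_{101}]\big),\qquad \phi=A/M .
$$

Thus $p$ solves the costate equation, while $A-a(x,p)$ and $M-m(x,p)$ are constant on the cell. When both constants are zero, $\phi$ is the feedback of Case 2. Along a given pair $(x,u)$, the equation for $w$ is linear and homogeneous.

The state $x$ is continuous across the mesh points. The vector $w$ is restarted at $t_i$ from an optimization variable $w_i$ in the polytope

$$
P_r=\{(p,A,M):\ \|p\|_\infty\le 1/r,\quad r\le M\le 1/r,\quad |A|\le(1-r)M\}.
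$$

For $k\ge1$, each cell carries the word

$$
+\ -\ (\mathsf s\ +\ \mathsf s\ -)^k\ + \tag{3.1}
$$

with switch points $t_i\le s_1\le\dots\le s_{4k+2}\le t_{i+1}$. Letters may have zero duration. The switch points and the $w_i$ of all cells form a vector $\theta$ in a compact polytope $\Theta_k$. The resulting cost is denoted $C_k(\theta)$.

**Lemma 3.1.** *There is a $c_0>0$, depending only on the data, with the following property. If $h\le c_0r^3$, then every $\theta\in\Theta_k$ generates a trajectory on $[0,T]$ with $r/2\le M\le 2/r$ and $|\phi|\le1-r/2$.*

*Proof.* As long as $M>0$ and $|\phi|\le1$, the control is admissible and the linear equation for $w$ has bounded coefficients. For suitable $c_0$, this gives $\|w(t)-w_i\|_\infty\le r^2/8$ on the cell. Hence $r/2\le M\le2/r$ and

$$
|A|\le(1-r)M+r^2/4\le(1-r/2)M.
$$

The solution therefore continues across the cell. ∎

We assume $h\le c_0r^3$ from now on. Every generated control is then admissible. Since $C_k$ is a composition of analytic flows, it extends analytically to a neighborhood of $\Theta_k$.

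Formulas (2.2)–(2.4) hold on each cell, also when switch points coincide. As $y=(y_x,y_w)$ is integrated backward through a mesh point, $y_w$ is reset to zero. The gradient of $C_k$ with respect to $w_i$ is $y_w(t_i+)$. As in [1], one forward and one backward integration give the whole gradient. Values at the ends of a cell will mean limits from inside that cell.

Let $W_t(z)$ be the cost obtained by starting from $z$ at time $t$, with all later parameters fixed. Then $y(t)=\nabla W_t(z(t))$. The first and second derivatives of $W_t$ at $z(t)$ are $\mathcal O(1)$. Indeed, the variational equations have uniformly bounded coefficients, and each restart is an affine map whose linear part is an orthogonal projection.

A direction $d$ is *feasible* at $\theta$ if $\theta+\epsilon d\in\Theta_k$ for small $\epsilon>0$. We call $\theta$ *critical* if every feasible direction satisfies

$$
\nabla C_k(\theta)d\ge0,\qquad\text{and}\qquad d^{\sf T}\nabla^2C_k(\theta)d\ge0\ \text{ whenever }\nabla C_k(\theta)d=0 .
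$$

Every local minimizer is critical.

Within a cell, delete the letters of zero duration and merge equal neighbors. The resulting intervals are the *arcs* of the cell, and a common endpoint of two of them is a *junction*. An arc is *inner* if both of its endpoints are junctions. By Lemma 3.1, the control jumps by at least $r/2$ at every junction.

Set $\sigma_1=yX_{01}$, $\tilde a=yX_{001}$, and $\tilde m=-yX_{101}$. By (2.4),

$$
\dot\sigma=\sigma_1-\chi\sigma X_1\phi,\qquad \dot\sigma_1=\tilde a-\tilde mu-\chi\sigma X_{01}\phi . \tag{3.2}
$$

In particular, $\sigma$ and $\sigma_1$ are Lipschitz continuous on each cell, with constants $\mathcal O(1)$.

**Lemma 3.2.** *At a critical point, $\sigma$ vanishes at every junction and at both ends of every singular arc. Moreover, $y=(\lambda,0)+\mathcal O(h)$ on $[0,T]$.*

*Proof.* All switch points located at a junction can be moved together in either direction. The sum of their derivatives (2.3) is, up to sign, $\sigma$ times the jump of $u$. Hence $\sigma=0$ there.

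If a singular arc starts at $t_i$, then the first two letters of (3.1) have zero duration. Either one can be opened at the expense of the singular arc. This gives $\sigma(t_i)(1-\phi)\ge0$ and $\sigma(t_i)(-1-\phi)\ge0$, so $\sigma(t_i)=0$. The last two letters give the same conclusion for a singular arc ending at $t_{i+1}$.

It follows that $\chi\sigma=\mathcal O(h)$. The difference $y-(\lambda,0)$ vanishes at $T$ and solves a linear equation with forcing $\mathcal O(h)$. The resets do not increase its Euclidean norm. Gronwall's inequality completes the proof. ∎

**Lemma 3.3.** *At a critical point, let $[\tau_1,\tau_2]$ be either an inner arc, or a letter $\mathsf s$ of zero duration at a junction of two bang arcs. Let $\phi_0$ be its feedback, and let $\phi_1$ and $\phi_2$ be the feedbacks of the preceding and following arcs. Put $\ell=\tau_2-\tau_1$ and $d_j=(\phi_j-\phi_0)(z(\tau_j))$. Then*

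$$
\tilde m(\tau_1)\,\ell+\frac{\sigma_1(\tau_1)}{d_1}-\frac{\sigma_1(\tau_2)}{d_2}+\mathcal O(\ell^2)\ \ge\ 0 . \tag{3.3}
$$

*Proof.* Let $Y_j=X_0+\phi_jX_1$ and $D_j=Y_j-Y_0=(\phi_j-\phi_0)X_1$. Move the switch points at $\tau_1$ by $\alpha$ and those at $\tau_2$ by $\beta$. When $\ell=0$, these two groups are the coincident switch points before and after the chosen letter. The new cost is the value at $z(\tau_1)$ of

$$
\Psi(\alpha,\beta)=\big(e^{\alpha Y_1}e^{-\alpha Y_0}\big)\,e^{\ell Y_0}\,\big(e^{\beta Y_0}e^{-\beta Y_2}\big)W_{\tau_2}.
$$

Through second order, the two factors in parentheses are

$$
1+\alpha D_1+\tfrac{\alpha^2}2\big(D_1^2+[Y_0,D_1]\big),\qquad 1-\beta D_2+\tfrac{\beta^2}2\big(D_2^2-[Y_0,D_2]\big).
$$

Put $W=W_{\tau_1}=e^{\ell Y_0}W_{\tau_2}$ and $Z=e^{\ell Y_0}X_1e^{-\ell Y_0}$. At $z(\tau_1)$, Lemma 3.2 gives

$$
X_1W=\sigma(\tau_1)=0,\qquad ZW=\sigma(\tau_2)=0.
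$$

Thus the gradient of $\Psi$ vanishes at the origin. Every term in which $\phi_j-\phi_0$ is differentiated also vanishes. Since $[Y_0,X_1]=X_{01}-(X_1\phi_0)X_1$, we obtain

$$
\Psi_{\alpha\alpha}=d_1^2X_1^2W+d_1\sigma_1(\tau_1),\qquad
\Psi_{\alpha\beta}=-d_1d_2X_1ZW,\qquad
\Psi_{\beta\beta}=d_2^2Z^2W-d_2\sigma_1(\tau_2).
$$

At least one of the directions $\pm(1/d_1,1/d_2)$ is feasible, because the only restriction is $\alpha\le\beta$ when $\ell=0$. The second derivative in that direction is nonnegative and equals

$$
(X_1-Z)^2W-[X_1,Z]W+\frac{\sigma_1(\tau_1)}{d_1}-\frac{\sigma_1(\tau_2)}{d_2}.
$$

The expansion $Z=X_1+\ell[Y_0,X_1]+\mathcal O(\ell^2)$ holds together with its first derivatives. Hence $(X_1-Z)^2W=\mathcal O(\ell^2)$. Using $X_1W=0$ at $z(\tau_1)$ once more,

$$
-[X_1,Z]W=-\ell X_{101}W+\mathcal O(\ell^2)=\ell\,\tilde m(\tau_1)+\mathcal O(\ell^2).
$$

This proves (3.3). ∎

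## 4. The Number of Arcs at a Critical Point

Let $R\ge1$ bound $\|\lambda\|_\infty$, $|a(x,\lambda)|$, and $|m(x,\lambda)|$ for all admissible controls and all times.

**Theorem 4.1.** *Let $0<\gamma\le1$ and $0<r\le\gamma/(4R)$. There is an $h_0>0$ such that, for each mesh with $h\le h_0$, there is a finite set $\mathcal V\subset\mathbb R$ with the following property. For every $k$, each critical point of $C_k$ whose control satisfies $\Delta(u)\ge\gamma$ has at most four arcs in each cell, and its cost belongs to $\mathcal V$.*

**Remark 4.1.** Neither $h_0$ nor $\mathcal V$ depends on $k$. The proof uses the curvature condition only through Lemma 3.3. This amounts to one scalar test for each inner arc and one for each bang-bang junction that contains a letter $\mathsf s$.

*Proof.* Consider a cell $[t_i,t_{i+1}]$ with at least three junctions. In this part of the proof, $E$ denotes the union of the singular arcs of this cell. Let $a_0$ and $m_0$ be the values of $a(x,\lambda)$ and $m(x,\lambda)$ at $t_i$.

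The first block of a bracket of $X_0$ and $X_1$ is the same bracket of $f_0$ and $f_1$. Lemma 3.2 therefore gives, throughout the cell,

$$
(\sigma,\sigma_1,\tilde a,\tilde m)=\big(\mathcal S(t_i),\dot{\mathcal S}(t_i),a_0,m_0\big)+\mathcal O(h). \tag{4.1}
$$

With $\rho(t)=\exp\int_{t_i}^t\chi X_1\phi=1+\mathcal O(h)$, the first equation in (3.2) becomes

$$
\frac d{dt}(\rho\sigma)=\rho\sigma_1 . \tag{4.2}
$$

Hence $\sigma_1$ has a zero strictly between any two zeros of $\sigma$. Both functions vanish somewhere in the cell, so both are $\mathcal O(h)$. For small $h$, (4.1) and $\Delta(u)\ge\gamma$ force $\big||a_0|-|m_0|\big|\ge\gamma$. Also, by (3.2),

$$
\dot\sigma_1=a_0-m_0u+\mathcal O(h). \tag{4.3}
$$

There are three types of cell.

**Parabolic cell: $|a_0|\ge|m_0|+\gamma$.** By (4.3), $\sigma_1$ is strictly monotone when $h$ is small. Thus $\sigma$ has at most two zeros, which contradicts the presence of three junctions.

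**Hyperbolic cell: $m_0\ge|a_0|+\gamma$.** For small $h$, we have $\dot\sigma=\sigma_1$ on bang arcs, and

$$
\ddot\sigma\le-\gamma/2\ \text{ on arcs with }u=1,\qquad \ddot\sigma\ge\gamma/2\ \text{ on arcs with }u=-1. \tag{4.4}
$$

Suppose first that the cell has no singular arc. Since $\sigma$ vanishes at both ends of an inner arc, (4.4) determines the sign of $\sigma_1$ at those ends. It is positive where $u$ passes from $-1$ to $1$, and negative where $u$ passes from $1$ to $-1$. Every junction is an end of an inner arc, so these signs hold at all junctions.

In the word (3.1), only the first pair and the last pair of bang letters are not separated by a letter $\mathsf s$. Hence at least one junction contains a letter $\mathsf s$ of zero duration. There, Lemma 3.3 with $\ell=0$ gives $\sigma_1(1/d_1-1/d_2)\ge0$. For a passage from $-1$ to $1$, we have $d_1<0<d_2$, so $\sigma_1\le0$. For the opposite passage, $\sigma_1\ge0$. Either conclusion is a contradiction.

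Suppose next that the cell has a singular arc. We use the variable $w_i$ to show that $\sigma=0$ on $E$. Let $\psi$ solve the differential equation in (1.2) on the cell, with $\psi(t_{i+1})=y_x(t_{i+1})$. Set

$$
\Sigma=\psi f_1(x),\qquad \hat w=\big(\psi,\ a(x,\psi),\ m(x,\psi)\big).
$$

By Lemma 3.2, $\psi=\lambda+\mathcal O(h)$. For small $h$, each component of $\hat w(t_i)=(\hat p,\hat A,\hat M)$ is within $\gamma/4$ of the corresponding component of $(\lambda(t_i),a_0,m_0)$. Therefore

$$
\|\hat p\|_\infty\le2R,\qquad 3\gamma/4\le\hat M\le2R,\qquad \hat M-|\hat A|\ge\gamma/2\ge r\hat M .
$$

Thus $\hat w(t_i)\in P_r$, and $\hat w(t_i)-w_i$ is a feasible direction.

The functions $w$ and $\hat w$ solve the same linear equation. Hence $V=(0,\hat w-w)$ satisfies $\dot V=(\nabla X_0+u\nabla X_1)V$. On $E$, where $A=uM$, we have

$$
(\nabla\phi)V=\frac{a(x,\psi)-u\,m(x,\psi)}M=\frac{\ddot\Sigma}M .
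$$

By (2.2), the derivative of $yV$ is $-\chi\sigma\ddot\Sigma/M$. The value of $yV$ at $t_{i+1}$ is zero, and its value at $t_i$ is the directional derivative of $C_k$. Consequently,

$$
0\le\int_E\frac{\sigma\ddot\Sigma}M\,dt=-\int_E\dot\Sigma\ \frac d{dt}\Big(\frac\sigma M\Big)\,dt. \tag{4.5}
$$

There are no boundary terms, by Lemma 3.2.

Let $\|\cdot\|$ be the norm of $L^2(E)$. Since $\sigma$ vanishes at the ends of each singular arc, $\|\sigma\|\le h\|\dot\sigma\|$. The difference $y-(\psi,0)$ vanishes at $t_{i+1}$ and solves a linear equation with forcing $-\chi\sigma\nabla\phi$. It is therefore $\mathcal O(\int_E|\sigma|)$. Because $\dot\Sigma=(\psi,0)X_{01}$, (3.2) gives

$$
\dot\Sigma=\dot\sigma+\mathcal O\Big(|\sigma|+\int_E|\sigma|\Big),\qquad \frac d{dt}\Big(\frac\sigma M\Big)=\frac{\dot\sigma}M+\mathcal O(|\sigma|).
$$

Both error terms have norm $\mathcal O(h)\|\dot\sigma\|$. Since $1/M\ge r/2$, (4.5) yields

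$$
0\le-\big(r/2-\mathcal O(h)\big)\|\dot\sigma\|^2 .
$$

For small $h$, it follows that $\sigma=0$ on $E$, and then $\sigma_1=0$ on $E$.

On a bang arc adjacent to a singular arc, $\sigma$ and $\dot\sigma$ vanish at the common endpoint. By (4.4), $\sigma$ is nonzero at the other endpoint, which is therefore not a junction. The cell has at most three arcs, again a contradiction.

**Elliptic cell: $m_0\le-|a_0|-\gamma$.** Suppose that an inner arc $[\tau_1,\tau_2]$ of length $\ell$ has two bang neighbors, with values $u_1$ and $u_2$. On this arc, $u=u_0+\mathcal O(h)$, where $u_0=u(\tau_1+)$. Put $\kappa=a_0-m_0u_0$.

By (4.2), $\int_{\tau_1}^{\tau_2}\rho\sigma_1=0$. Hence $\sigma_1=\mathcal O(\ell)$ on the arc and $\int_{\tau_1}^{\tau_2}\sigma_1=\mathcal O(h\ell^2)$. Together with (4.3), this gives

$$
\sigma_1(\tau_1)=-\kappa\ell/2+\mathcal O(h\ell),\qquad \sigma_1(\tau_2)=\kappa\ell/2+\mathcal O(h\ell).
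$$

Substitute in (3.3) and divide by $\ell$. Since $d_j=u_j-u_0+\mathcal O(h)$ and the jumps are at least $r/2$, we obtain

$$
0\le m_0-\frac\kappa2\sum_{j=1}^2\frac1{u_j-u_0}+\mathcal O(h)=\frac12\sum_{j=1}^2\frac{m_0u_j-a_0}{u_j-u_0}+\mathcal O(h).
$$

If $u_j=1$, the numerator is at most $-\gamma$ and the denominator lies in $(0,2]$. If $u_j=-1$, the numerator is at least $\gamma$ and the denominator lies in $[-2,0)$. Each fraction is thus at most $-\gamma/2$, which is impossible for small $h$.

Every inner arc therefore has a singular neighbor. The neighbors of a singular arc are bang, so no singular arc is inner. It follows that there are at most two inner arcs, and at most four arcs in the cell.

**Finiteness of the costs.** In each cell, replace (3.1) by the word formed by the actual arcs. Only finitely many collections of such words are possible. For each collection, the cost is an analytic function of the junctions and the $w_i$ on a neighborhood of a compact polytope.

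Our point lies in the relative interior of a face of that polytope. Its junctions can be moved in both directions, and so can each $w_i$ within its face of $P_r$. The gradient of the cost along the face therefore vanishes.

By the Łojasiewicz inequality [12], near any point $\theta_0$ an analytic function $G$ satisfies $|G-G(\theta_0)|^\vartheta\le c\|\nabla G\|$ for some $\vartheta\in(0,1)$ and $c>0$. Hence $G$ is locally constant on the zero set of its gradient, and it takes finitely many values on any compact part of that set. Apply this on the affine hull of each face, for each collection of words. The union of the resulting finite sets is $\mathcal V$. ∎

## 5. Starting Guess and Finite Termination

Let $\bar J\ge J^*$. We use the following assumption.

**Nonsaturation up to $\bar J$.** Every extremal with $J(u)\le\bar J$ is unsaturated.

For $\bar J=J^*$, this is a condition on the optimal controls alone.

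**Lemma 5.1.** *Under Nonsaturation up to $\bar J$, there are $\gamma\in(0,1]$ and $\delta>0$ such that $\Delta(u)\ge\gamma$ for every admissible control with $J(u)\le\bar J+\delta$ and $\Gamma(u)\le\delta$.*

*Proof.* The admissible controls are weak-$*$ sequentially compact. Since the state and costate equations are affine in $u$, weak-$*$ convergence of controls implies uniform convergence of $x$ and $\lambda$. Thus $J$, $\Gamma$, and $\Delta$ are weak-$*$ sequentially continuous. If the lemma failed, a limit would be an extremal with $J\le\bar J$ and $\Delta=0$. ∎

Given an admissible control $v$, divide each cell into $k$ equal pieces. On each piece, replace $v$ by the control that is first $1$ and then $-1$ and has the same integral. Call the result $\mathcal R_kv$. It is generated by a point of $\Theta_k$ at which every letter $\mathsf s$ has zero duration and the $w_i$ are arbitrary. The next lemma collects two standard estimates; for rounding estimates of this kind, see [15].

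**Lemma 5.2.** *There is a constant $K$, depending only on the data, such that $\Gamma\le K$ and*

$$
|J(\mathcal R_kv)-J(v)|\le K/k,\qquad J\big(u+\tau(\bar u-u)\big)\le J(u)-\tau\Gamma(u)+K\tau^2
$$

*for all admissible $u$ and $v$ and all $\tau\in[0,1]$. Here $\bar u=-\operatorname{sign}\mathcal S$, where $\mathcal S$ is the switching function of $u$.*

*Proof.* The primitive of $\mathcal R_kv-v$ is bounded by $2T/k$. If $x$ is the state of $v$, an integration by parts bounds $\int_0^t(\mathcal R_kv-v)f_1(x)$ by a constant times $1/k$. Gronwall's inequality gives the first estimate.

The function $\tau\mapsto J(u+\tau(\bar u-u))$ has derivative $\int_0^T\mathcal S(\bar u-u)=-\Gamma(u)$ at zero. Its second derivative is uniformly bounded by the variational equations. This gives the second estimate. Finally, $\mathcal S$ is uniformly bounded, so $\Gamma$ is too. ∎

In the next two theorems, $\gamma$ and $\delta$ come from Lemma 5.1. The parameters $r\le\gamma/(4R)$ and $h\le h_0$ are fixed as in Theorem 4.1, and $\mathcal V$ is the corresponding finite set.

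**Theorem 5.3.** *Suppose that every optimal control is unsaturated, and fix $r$ and $h$ as above with $\bar J=J^*$. There is an $\varepsilon>0$ such that, for every $k$, each critical point of $C_k$ with $C_k(\theta)\le J^*+\varepsilon$ generates an optimal control of (1.1). Moreover, $\min_{\Theta_k}C_k=J^*$ for all large $k$.*

*Proof.* Taking $\tau=\Gamma(u)/(2K)$ in Lemma 5.2 shows that $\Gamma(u)^2\le4K(J(u)-J^*)$. Choose $\varepsilon\le\min\{\delta,\delta^2/(4K)\}$ so small that $(J^*,J^*+\varepsilon]$ contains no point of $\mathcal V$.

A critical point with cost at most $J^*+\varepsilon$ has margin at least $\gamma$, by Lemma 5.1. Its cost lies in $\mathcal V$ by Theorem 4.1, and therefore equals $J^*$.

Rounding an optimal control gives $\min C_k\le J^*+K/k$. For large $k$, the first assertion applies to a global minimizer of $C_k$. ∎

**Remark 5.1.** Let $v$ be any admissible control with $J(v)<J^*+\varepsilon$, and take $k$ large. Any descent from $\mathcal R_kv$ that ends at a critical point ends at an exact solution. The control $v$ may oscillate as strongly as the unregularized Euler solution in [1, Section 5]. No estimate of the costate is needed, since the starting values of the $w_i$ are arbitrary.

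To start from a control that is not nearly optimal, we add an insertion step.

**Restarted Switch Point Algorithm with insertion.** Start from an admissible control $u$.

1. Compute $\mathcal S$ and $\Gamma(u)$. Stop if $\Gamma(u)=0$.
2. For $j=1,2,\ldots$, put $\tau=2^{-j}$, $k=4^j$, and $v=\mathcal R_k\big(u+\tau(\bar u-u)\big)$. Accept the first $j$ for which $J(v)\le J(u)-\tau\Gamma(u)/2$.
3. Find a critical point of $C_k$ with cost at most $J(v)$. Replace $u$ by its control and return to Step 1.

The point required in Step 3 exists, because a global minimizer of $C_k$ qualifies. Any local minimizer with cost at most $J(v)$ also qualifies.

**Theorem 5.4.** *Assume Nonsaturation up to $\bar J$, and fix $r$ and $h$ as above. From any admissible control with cost at most $\bar J$, the algorithm stops at an extremal after at most*

$$
1+|\mathcal V|+16K(\bar J-J^*)/\delta^2
$$

*executions of Step 3. If $J$ is convex, the final control is optimal.*

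*Proof.* By Lemma 5.2, the control in Step 2 satisfies

$$
J(v)\le J(u)-\tau\Gamma(u)+2K\tau^2.
$$

The test is passed whenever $\tau\le\Gamma(u)/(4K)$. Since $\Gamma\le K$, the accepted value satisfies $\tau\ge\Gamma(u)/(8K)$. The next iterate $u^+$ therefore obeys

$$
J(u^+)\le J(u)-\Gamma(u)^2/(16K). \tag{5.1}
$$

Consider the iterates produced by Step 3 at which the algorithm does not stop. By (5.1), at most $16K(\bar J-J^*)/\delta^2$ of them have $\Gamma>\delta$. Each of the others has its cost in $\mathcal V$, by Lemma 5.1 and Theorem 4.1. The costs decrease strictly, so there are at most $|\mathcal V|$ such iterates. This proves the bound.

If $J$ is convex, then $J(u)-J^*\le\Gamma(u)$, so every extremal is optimal. ∎

**Remark 5.2.** The proof applies to any insertion rule that gives a decrease of the form (5.1). For convex $J$, Nonsaturation at every level reduces to a condition on the optimal controls.

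**Remark 5.3.** The thresholds for $r$ and $h$ need not be known. Allow these parameters to change between executions of Step 2. Use a schedule in which every pair with $1/r$ and $T/h$ integers, $r<1$, and $h\le c_0r^3$ occurs infinitely often. Inequality (5.1) is unaffected. At least one pair meets the requirements of Theorem 4.1. By the proof above, that pair can produce only finitely many nonterminal iterates, so the algorithm still terminates.

## 6. Examples

### 6.1. A spurious minimizer of the original algorithm

Let $T=\pi+2$ and $x(0)=(-1,\tfrac12,0)$, and consider

$$
\dot x_1=u,\qquad \dot x_2=x_1,\qquad \dot x_3=\tfrac12(x_1^2-x_2^2),\qquad C(x)=x_3+x_2-\tfrac{11}8x_1 .
$$

Here $a=-p_3x_2$ and $m=p_3$. The Case 2 feedback is $u=-x_2$ whenever $p_3\ne0$, so the objective does not depend on $p(0)$. Use the word $+\,\mathsf s\,+$ with $s_1=1+\alpha$ and $s_2=1+\pi+\beta$. Let $\mathcal O_3$ denote terms of order at least three in $(\alpha,\beta)$.

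At $s_1$, we have $(x_1,x_2)=(\alpha,\alpha^2/2)$. The singular arc rotates this vector, and at $s_2$ it equals $(-\alpha,\ \alpha^2/2-\alpha\beta)+\mathcal O_3$. With $\tau=t-1-\pi$, the last arc has the form

$$
x_1=e_1+\tau,\qquad x_2=e_2+e_1\tau+\tau^2/2,
$$

where $e_1=-\alpha-\beta+\mathcal O_3$ and $e_2=(\alpha^2+\beta^2)/2+\mathcal O_3$.

On the singular arc, $\dot x_3=\frac12\frac d{dt}(x_1x_2)$, so that arc contributes $\mathcal O_3$ to $x_3(T)$. The displaced ends of the bang arcs also contribute $\mathcal O_3$. Integration over $0\le\tau\le1$ then gives

$$
x_3(T)=\text{const}+\tfrac38e_1-\tfrac16e_2+\tfrac13e_1^2+\mathcal O_3.
$$

The other two terms of $C$ add up to a constant plus $e_2-\frac38e_1$. Hence the objective is

$$
\text{const}+\tfrac5{12}(\alpha^2+\beta^2)+\tfrac13(\alpha+\beta)^2+\mathcal O_3 .
$$

Thus $\alpha=\beta=0$ is a local minimizer, with positive definite Hessian in the switch points. Its control takes the values $1,0,1$, and all nearby generated controls are admissible. However, (1.2) gives

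$$
\mathcal S(t)=\tfrac56(1+\pi-t)>0\quad\text{for }1\le t<1+\pi,
$$

where $u=0$. The control is not an extremal. All hypotheses of Theorem 2.1 hold except the absence of a conjugate point: the singular arc has length $\pi$, the conjugate distance for $\ddot x_2=-x_2$.

### 6.2. The problems of Jacobson and Bressan

These two test problems from [1, Section 6] are convex. In Bressan's problem, $\ddot{\mathcal S}=1-2u$, so every control is unsaturated. In Jacobson's problem, $\ddot{\mathcal S}=x_1-u$, and $0\le x_1\le1/2$ along the optimal trajectory, so the optimal control is unsaturated. For small enough $r$ and $h$, Theorem 5.4 gives the exact solution of either problem after finitely many minimizations, from any admissible starting control.

### 6.3. A saturated problem

Minimize $\int_0^2(x-q)^2\,dt$ subject to $\dot x=u$, $x(0)=0$, and $|u|\le1$, where $q(0)=0$ and $\dot q=1-(t-1)^2$. The problem is convex, and its only extremal is $u=\dot q$. This control is singular and touches the upper bound at $t=1$.

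It takes values in $(1-r/2,1)$ on a set of positive measure, so by Lemma 3.1 it is not generated by any point of $\Theta_k$. The values $\min C_k$ exceed $J^*$ and converge to it. Hence nonsaturation cannot be removed from Theorem 5.3 or Theorem 5.4 for this scheme.

## 7. Conclusions

Minimization over switch points and one initial costate can stop at a control that violates the minimum principle on a singular arc. Under the jump and order-one hypotheses of Theorem 2.1, with bang arcs at both ends, this requires a conjugate point.

After the costate is restarted on a sufficiently fine fixed mesh, a critical point with a given positive margin has at most four arcs per cell, however many switch points are available. For analytic single-input problems with a free terminal state, this has two consequences. If the optimal controls are unsaturated, then local minimizers with cost close enough to the optimal value are exactly optimal. If the extremals up to the starting cost are unsaturated, then insertion and exact local minimization reach an extremal in finitely many steps.

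Several controls, terminal constraints, saturated singular arcs, and inexact minimization are not covered. The proof gives no explicit bound for $\varepsilon$ or $|\mathcal V|$, and we have not tested the restarted algorithm numerically.
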